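\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An even--odd effect in the long-time dynamics of\\
associative memory models with correlated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kawamura and Okada showed that a Gaussian input common to all neurons moves an associative memory along a weakly stored cyclic sequence, and from a memory to a mixture state when the patterns are hierarchically correlated. We ask whether these transitions go on forever. The number of patterns is fixed, the number of neurons is infinite, and the network is cued with one pattern. Apart from one critical case, two exponents decide the outcome: the overlaps vanish, become equal, or keep separating. At the parameters of the original overlap distributions they vanish almost surely. For sufficiently weak independent noise the outcome depends on parity. With an odd number of patterns, retrieval stops for good at every positive strength of the correlated noise. With an even number it recurs for a positive fraction of all time, provided that the correlated noise is below an explicit bound and that the cross-correlation is less than $1/3$ or, in the hierarchical model, the similarity is small. The bound is asymptotically sharp as the independent noise tends to zero. For the sequential model we also prove an even--odd effect for the spread of the overlaps in the stationary state of a large finite network.
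\end{abstract}

\noindent\textbf{Keywords:} correlated noise, associative memory, sequence retrieval, mixture state, transverse Lyapunov exponent

\section{Introduction}

When neurons share a fluctuating input, the macroscopic state of the network stays random however many neurons there are \cite{Amari,Yamana,KYO}. Aoyagi and Aoki \cite{Aoyagi} found that synchronous spikes can carry a network from one attractor to the next. Kawamura and Okada \cite{KO} represented such spikes by a common Gaussian input, the \emph{correlated noise}, and studied two models. In the first, weak cross-correlation connections link the patterns into a cycle, and the noise makes the network step along it. In the second, the patterns are children of one parent, and the noise takes the network from a child to the mixture of all children. Later work has treated branching sequences with an additional bias input \cite{Katahira}, replay under coherent noise in spiking networks \cite{Bouhadjar}, sequences produced by input-driven synapses \cite{Betteti}, and hierarchical patterns at extensive loading without common input \cite{CK}.

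In this paper we ask whether the transitions of ref.~\cite{KO} last. Does the first network go round its cycle forever? Does the second come back from the mixture? The overlap distributions reported there extend to sixty time steps, and we know of no result on the long-time limit of either model. Three patterns were used, and other numbers were expected to behave alike except for the stability of attractors. That exception turns out to decide the answer.

We first show that both models have three phases (Theorem~\ref{thm:phases}). If the strength $\delta$ of the correlated noise exceeds an explicit value $\delta_c$, all overlaps tend to zero. Below $\delta_c$ they become equal if a transverse exponent is negative, and keep separating if it is positive.

We then determine the outcome when the independent noise is sufficiently weak (Theorems~\ref{thm:seq} and \ref{thm:hier}). If the number of patterns is odd, there is a last retrieval, whatever $\delta>0$ is chosen. If it is even and $\delta$ is below a bound asymptotic to $\delta_c$, the first network retrieves every pattern again and again, and the second goes back and forth between memory and mixture. For these even cases we assume that the cross-correlation is less than $1/3$ and that the similarity is small, respectively. In the first model, the corresponding alternative for the spread of the overlaps survives when time tends to infinity before the number of neurons does (Theorem~\ref{thm:finite}).

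The root of the effect is the finding of Amit, Gutfreund and Sompolinsky \cite{AGS} that, without common input, odd symmetric mixtures are stable at low temperature and even ones are not. That is a local statement about fixed points, and the memories themselves are stable for either parity. We show that correlated noise turns it into an almost sure statement about a network started at a memory. The loss of transverse stability of an invariant subspace is known as a blowout bifurcation \cite{OS}. We treat it by the average Lyapunov functions of Bena\"im and Schreiber \cite{BS}, and we count sign changes round the cycle as in the theory of cyclic feedback systems \cite{MPS}. That small overlaps grow fastest in the symmetric direction is noted for hierarchical patterns in ref.~\cite{CK}.

Section~\ref{sec:seq} treats the sequential model and develops the theory common to both models. Section~\ref{sec:hier} treats hierarchically correlated patterns, and \S\ref{sec:concl} concludes.

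\section{Model with auto- and weak cross-correlation connections}
\label{sec:seq}

\subsection{Model}

There are $N$ neurons $x_i^t=\pm1$ and $n$ unbiased random binary patterns, indexed by $\mu\in\mathbb Z_n$. With $\xi_i=(\xi_i^1,\dots,\xi_i^n)$, the synchronous dynamics is
\begin{equation}
 x_i^{t+1}=\sgn\Big(\sum_{j\ne i}J_{ij}x_j^t+\zeta_i^t+\eta^t\Big),\qquad
 J_{ij}=\frac{\xi_i\cdot A\xi_j}{N},\qquad
 (Am)^\mu=m^\mu+\eps m^{\mu-1}.
 \label{eq:micro}
\end{equation}
The noises $\zeta_i^t\sim\mathcal N(0,\Delta^2)$ and $\eta^t\sim\mathcal N(0,\delta^2)$ are all independent, and $\Delta,\delta>0$. For $N\to\infty$ the overlap vector $m_t=N^{-1}\sum_i\xi_ix_i^t$ obeys the recursion derived in ref.~\cite{KO}, which we write in symmetrized form:
\begin{gather}
 m_{t+1}=F_{\eta^t}(m_t),\qquad F_\eta(m)=G_\eta(Am),\qquad
 G_\eta(h)=\langle\xi\,\psi_\eta(\xi\cdot h)\rangle,\label{eq:macro}\\
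 \psi_\eta(x)=\tfrac12\{f(x+\eta)+f(x-\eta)\},\qquad
 f(x)=\erf\big(x/\sqrt2\Delta\big).\notag
\end{gather}
Here $\langle\cdot\rangle$ averages over independent signs $\xi^1,\dots,\xi^n$ of mean $r=0$. The model of \S\ref{sec:hier} obeys the same recursion with $r>0$, so we keep $r$ in the formulas and consider
\[
 \text{model I: } n\ge3,\ 0<\eps<1,\ r=0;\qquad
 \text{model II: } n\ge2,\ \eps=0,\ 0<r<1 .
\]

Let $\one=(1,\dots,1)$ and $Q=\langle\xi\xi^{\mathsf T}\rangle=(1-r^2)I+r^2\one\one^{\mathsf T}$. The $\mu$th \emph{memory state} is the $\mu$th column $b_\mu$ of $Q$. The cue of ref.~\cite{KO} makes $m_0$ a multiple of $b_1$ by a factor in $(0,1]$, and we assume this unless another initial state is mentioned. Put
\[
 a(m)=\frac1n\sum_\mu m^\mu,\qquad m^\perp=m-a(m)\one,\qquad
 D(m)=\max_\mu m^\mu-\min_\mu m^\mu .
\]
The \emph{spread} $D$ vanishes on the \emph{mixture line} $\cL=\{a\one:0\le a\le1\}$. Fix a tolerance $0<\beta<(1-r^2)/2$. We say that pattern $\mu$ is \emph{retrieved} at time $t$ if $\|m_t-b_\mu\|_\infty<\beta$. If $D(m_t)\to0$, there are only finitely many such times.

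\subsection{Theory}

We write $\E$ for the average over the noise, $S_j=\xi^1+\dots+\xi^j$, $q_i=\Prob[S_{n-2}=i]$, $\omega=\exp(2\pi\sqrt{-1}/n)$, and
\[
 g=f'(0)=\frac{\sqrt{2/\pi}}{\Delta},\qquad
 \Lambda=(1+\eps)\{1+(n-1)r^2\},\qquad
 \rho=(1-r^2)|1+\eps\omega| .
\]
The circulant matrix $QA$ has eigenvalue $\Lambda$ on $\one$ and norm $\rho<\Lambda$ on $\one^\perp$. Positive constants $c,C$ may depend on all the parameters, but not on the state or on $\eta$.

The function $\psi_\eta$ is odd and increasing, with
\begin{equation}
 \psi_\eta'(x)=f'(\eta)e^{-x^2/2\Delta^2}\cosh\frac{\eta x}{\Delta^2}\le g,
 \qquad
 \psi_\eta(x)\ge\frac{f'(\eta)\,x}{\sqrt{1+x^2/\Delta^2}}\quad(x\ge0).
 \label{eq:psi}
\end{equation}
The last bound holds because $\int_0^ye^{-s^2/2}ds-y/\sqrt{1+y^2}$ starts at zero, increases, and then decreases to a positive limit. The maps $F_\eta$ are uniformly Lipschitz, tend to zero uniformly on $[-1,1]^n$ as $\eta\to\infty$, and satisfy
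\begin{equation}
 F_\eta(m)=f'(\eta)QAm+O(|m|^2)\quad\text{uniformly in }\eta.
 \label{eq:lin}
\end{equation}

\subsubsection{Order of the overlaps}

Averaging first over $\xi^\mu$ and $\xi^\nu$ gives
\begin{equation}
 G^\mu_\eta(h)-G^\nu_\eta(h)=\frac{1-r^2}{2}
 \big\langle\psi_\eta(R+d)-\psi_\eta(R-d)\big\rangle,
 \quad d=h^\mu-h^\nu,\quad R=\sum_{\kappa\ne\mu,\nu}\xi^\kappa h^\kappa .
 \label{eq:diff}
\end{equation}
Thus $G_\eta$ preserves the order of the coordinates, ties included.

Suppose that $n$ is even, and choose $\mu,\nu$ so that $d=D(h)$. Sorting the other coordinates and giving them alternating signs makes $|R|\le d$. For these signs $\psi_\eta(R+d)-\psi_\eta(R-d)\ge\psi_\eta(d)$, and all other terms are nonnegative. Since $D(Am)\ge(1-\eps)D(m)$, we obtain for every $m$
\begin{equation}
 D(F_\eta(m))\ge\Big(\frac{1-r}{2}\Big)^{n-1}\psi_\eta\big((1-\eps)D(m)\big)
 \qquad(n\text{ even}).
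 \label{eq:pair}
\end{equation}

Call $m$ \emph{unimodal} if $\mathbb Z_n$ splits into two arcs such that $d^\mu=m^\mu-m^{\mu-1}$ is nonnegative on one and nonpositive on the other. Let $\cU$ be the closed cone of unimodal vectors and let $\cP=[0,1]^n$. Both contain $m_0$. Let $M(m)$ be the set of indices at which $m^\mu$ is largest, and put $z(m)=\sum_\mu\omega^\mu m^\mu$.

\begin{lemma}\label{lem:order}
Every $F_\eta$ maps $\cP$ into $\cP$ and $\cU$ into $\cU$. For $m\in\cU$,
\[
 M(F_\eta(m))\subset M(m)\cup(M(m)+1),\qquad |z(m)|\ge c|m^\perp| .
\]
\end{lemma}

\begin{proof}
With $R=\sum_{\kappa\ne\mu}\xi^\kappa h^\kappa$, we have
\[
 G_\eta^\mu(h)=\frac{1-r^2}{2}\big\langle\psi_\eta(R+h^\mu)-\psi_\eta(R-h^\mu)\big\rangle
 +r\langle\psi_\eta(\xi\cdot h)\rangle .
\]
For $h\ge0$ the last average is nondecreasing in $r$ and vanishes at $r=0$. By (\ref{eq:psi}),
\begin{equation}
 cf'(\eta)m^\mu\le F^\mu_\eta(m)\le1\qquad(m\in\cP).
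 \label{eq:pos}
\end{equation}

The matrix $A$ replaces $d^\mu$ by $d^\mu+\eps d^{\mu-1}$. The sign condition can fail only at the first site of an arc, and that site can then be handed to the preceding arc. Hence $A\cU\subset\cU$, and (\ref{eq:diff}) gives $F_\eta(\cU)\subset\cU$.

Let $m\in\cU$ and $h=Am$, so that $M(F_\eta(m))=M(h)$. The inclusion is trivial if $\eps=0$. Otherwise take $\mu\in M(m)$ and suppose that $\nu,\nu-1\notin M(m)$. The sequence $m^\mu,\dots,m^{\mu+n}$ is first nonincreasing and then nondecreasing. Therefore $m^\nu\le m^{\mu+1}$ or $m^{\nu-1}\le m^{\mu-1}$. In the first case $h^\nu<h^{\mu+1}$, and in the second $h^\nu<h^\mu$. So $\nu\notin M(h)$.

Finally, let $m\in\cU$ be nonconstant. A straight line strictly separates the points $\omega^\mu$ of one arc from those of the other. Hence $\sum_\mu d^\mu\ell(\omega^\mu)>0$ for some real affine function $\ell$. Since $\sum_\mu d^\mu=0$, the number $\sum_\mu d^\mu\omega^\mu=(1-\omega)z(m)$ is nonzero. Compactness of $\{m\in\cU:a(m)=0,\ |m|=1\}$ gives the bound.
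\end{proof}

\subsubsection{Growth rates near the mixture line}

Call a function $H(m,\eta)$ \emph{tame} if it is continuous and $|H|\le C(1+\eta^2)$. Put
\[
 \chi_\eta(a)=\big\langle\psi'_\eta\big((1+\eps)aS_{n-2}\big)\big\rangle .
\]

\begin{lemma}\label{lem:rates}
There are tame functions $H_a,H_\perp$ on $\cP$ and $H_z$ on $\cP\cap\cU$ such that $m'=F_\eta(m)$ satisfies
\[
 a(m')=e^{H_a}a(m),\qquad |m'^\perp|\le e^{H_\perp}|m^\perp|,\qquad
 |z(m')|=e^{H_z}|z(m)| .
\]
At $m=0$ we have $e^{H_a}=\Lambda f'(\eta)$. At $m=a\one$ we have $e^{H_\perp}=e^{H_z}=\rho\chi_\eta(a)$. Nonconstant states remain nonconstant.
\end{lemma}

\begin{proof}
On $\cP$ we have $|m|\le na(m)$, so the claims about $H_a$ follow from (\ref{eq:lin}), (\ref{eq:pos}) and the Lipschitz bound.

The Jacobian $\langle\xi\xi^{\mathsf T}\psi_\eta'(\xi\cdot h)\rangle$ of $G_\eta$ is symmetric. For bounded $h$ its eigenvalues lie in $[cf'(\eta),C]$. Integrate it along the segment from $a(m)A\one$ to $Am$ and project on $\one^\perp$. This gives $m'^\perp=L(m,\eta)m^\perp$, where $L$ is a continuous family of operators on $\one^\perp$ with singular values in $[cf'(\eta),C]$. By (\ref{eq:diff}), $L(a\one,\eta)=(1-r^2)\chi_\eta(a)A$. Take $H_\perp=\log\|L\|$.

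On $\cU$, $|z|$ is comparable to $|m^\perp|$ by Lemma~\ref{lem:order}. Thus $H_z=\log|z(m')/z(m)|$ is continuous off $\cL$ and obeys the required bound. Since $z(Am)=(1+\eps\omega)z(m)$, as $m\to a\one$ we have
\[
 z(m')=(1-r^2)\chi_\eta(a)(1+\eps\omega)z(m)+o(|m^\perp|),
\]
locally uniformly in $\eta$. Hence $H_z$ extends continuously with the stated value.
\end{proof}

The next lemma is the average Lyapunov function argument of ref.~\cite{BS}. We include a proof because our growth rates are unbounded in $\eta$. A set is \emph{invariant} if every $F_\eta$ maps it into itself.

\begin{lemma}\label{lem:lyap}
Let $X_0\subset X$ be compact invariant sets, and let $H$ be tame on $X$. Suppose that $\int\E H\,d\nu<0$ for every stationary law $\nu$ on $X_0$. Then there are an integer $T\ge1$ and $\theta>0$ with the following properties.
\begin{enumerate}
\item[(A)] Suppose that $X\setminus X_0$ is invariant and carries a continuous function $V\ge c$ with $V(F_\eta(m))=e^HV(m)$. From any state in $X\setminus X_0$ we have $\sup_t\E V(m_t)^\theta<\infty$. Moreover, a fixed compact subset of $X\setminus X_0$ is almost surely visited at a set of times of positive lower density.
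\item[(B)] Suppose that an invariant subset of $X$ carries a function $V\ge\operatorname{dist}(\cdot,X_0)$ with $V(F_\eta(m))\le e^HV(m)$. There is $v>0$ such that $V(m_0)\le v$ implies $V(m_{jT})\to0$ with probability at least $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sigma_t=\sum_{s<t}H(m_s,\eta^s)$. For some $T$, $\E\Sigma_T<0$ from every initial state in $X_0$. Otherwise a weak limit of time-averaged laws would be a stationary law on $X_0$ with $\int\E H\,d\nu\ge0$. By continuity, $\E\Sigma_T\le-c$ on an open neighborhood $U$ of $X_0$ in $X$. Tameness gives $\E e^{\theta\Sigma_t}=1+\theta\E\Sigma_t+O(\theta^2)$, uniformly on $X$ for $t\le T$. Fix a small $\theta$ such that $\E e^{\theta\Sigma_T}\le\gamma<1$ on $U$.

(A) The function $V$ is bounded on the compact set $X\setminus U$. Hence $\E V(m_T)^\theta\le\gamma V(m_0)^\theta+C$, and iteration gives the moment bound. The increments of $\log V(m_{jT})$ have bounded second moments. Their conditional means are at most $-c$ on $U$ and at most $C$ elsewhere. Since $\log V$ is bounded below, the strong law for martingales shows that the $j$ with $m_{jT}\notin U$ have lower density at least $c/(c+C)$.

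(B) Choose $v_0$ with $\{V<v_0\}\subset U$. The process $\gamma^{-j}V(m_{jT})^\theta$, stopped when $V(m_{jT})\ge v_0$, is a nonnegative supermartingale. It is stopped with probability at most $(V(m_0)/v_0)^\theta$. If it is never stopped, its convergence implies $V(m_{jT})\to0$.
\end{proof}

\subsubsection{Two exponents}

On $\cL$, which we identify with $[0,1]$, the dynamics is $a\mapsto a'=\phi_\eta(a)$. By (\ref{eq:psi}),
\begin{equation}
 \phi_\eta(a)=\frac1n\big\langle S_n\psi_\eta((1+\eps)aS_n)\big\rangle
 \ge\frac{\Lambda f'(\eta)\,a}{\sqrt{1+n^2y^2}},\qquad y=\frac{(1+\eps)a}{\Delta}.
 \label{eq:line}
\end{equation}
Define the growth rate at the origin and the critical noise by
\begin{equation}
 \lambda_0=\E\log\big(\Lambda f'(\eta)\big)=\log(g\Lambda)-\frac{\delta^2}{2\Delta^2},
 \qquad \delta_c=\Delta\sqrt{2\log(g\Lambda)},
 \label{eq:dc}
\end{equation}
with $\delta_c=0$ if $g\Lambda\le1$. Then $\lambda_0$ has the sign of $\delta_c-\delta$.

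\begin{lemma}\label{lem:line}
If $\delta<\delta_c$, there is exactly one stationary law $\pi$ on $(0,1]$, and $\int\E H_a\,d\pi=0$. If $\delta=\delta_c$, there is none.
\end{lemma}

\begin{proof}
Let $\delta<\delta_c$. Apply Lemma~\ref{lem:lyap}(A) with $X=\cL$, $X_0=\{0\}$ and $V=1/a$. A limit $\pi$ of time-averaged laws is stationary and has $\int a^{-\theta}d\pi<\infty$. So $\log a$ is integrable, and its mean increment is zero.

If there were two stationary laws on $(0,1]$, the Jordan decomposition of their difference would give two carried by disjoint Borel sets $B_1,B_2$. For each $i$ there would be $a_i>0$ with $\phi_\eta(a_i)\in B_i$ for almost every $\eta$. The map $\eta\mapsto\phi_\eta(a_i)$ is smooth, so it sends null sets to null sets. It is also positive and tends to zero. Both $B_i$ would therefore contain almost every sufficiently small positive number, which is impossible.

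Let $\delta=\delta_c$ and put $\ell(a)=a-\log a$, a decreasing function on $(0,1]$. By (\ref{eq:psi}), $\E\log(a'/a)\le Ca^2$. As $a\to0$, $\E a'/a\to\Lambda\E f'(\eta)>e^{\lambda_0}=1$. Hence $\E\ell(a')\ge\ell(a)$ for small $a$. For small $a_0$, the function $W=(\ell-\ell(a_0))_+$ therefore satisfies $\E W(a')\ge W(a)$ everywhere, strictly when $a\ge a_0$. Its increments are bounded by $C(1+\eta^2)$. Truncation of $W$ and dominated convergence show that they have mean zero under any stationary law on $(0,1]$. Such a law gives no mass to $[a_0,1]$ for any small $a_0$, so it cannot exist.
\end{proof}

At $\delta=\delta_c$, let $\pi$ be the point mass at $0$. For $\delta\le\delta_c$, every stationary law on $\cL$ is then a mixture of $\pi$ and that point mass. Define the transverse exponent by
\begin{equation}
 \lambda_\perp=\log\rho+\int\E\log\chi_\eta(a)\,\pi(da).
 \label{eq:perp}
\end{equation}
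We have no formula for $\pi$, but stationarity alone gives the bounds we need.

\begin{lemma}\label{lem:sign}
Let $\delta\le\delta_c$ and $\sigma=\delta/\Delta$. If $n$ is even, then $\lambda_\perp\ge\log(g\rho q_0)-\sigma^2/2$. If $n$ is odd and
\begin{equation}
 g\Lambda\ge\{n+(n-2)\sigma\}^2(1+2\sigma^2)^{1/4},
 \label{eq:odd}
\end{equation}
then $\lambda_\perp\le\log(\rho/\Lambda)<0$.
\end{lemma}

\begin{proof}
For even $n$, the term $S_{n-2}=0$ gives $\chi_\eta(a)\ge q_0f'(\eta)$.

Let $n$ be odd. At $\delta=\delta_c$ the claim is an equality, so assume $\delta<\delta_c$. With $y$ as in (\ref{eq:line}), put $Y=\sqrt{1+n^2y^2}$ and $k=(n-2)\sigma$. Since $1\le|S_{n-2}|\le n-2$,
\[
 \chi_\eta(a)\le f'(\eta)e^{-y^2/2}\cosh\big((n-2)y\eta/\Delta\big).
\]
Subtract $\int\E\log(a'/a)\,d\pi=0$ from (\ref{eq:perp}). Using (\ref{eq:line}) and $\log\cosh u\le\min(u^2/2,|u|)$, we find
\begin{align*}
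 \lambda_\perp-\log\frac\rho\Lambda
 &\le\int\Big\{\log Y+\min\Big(\frac{k^2y^2}2,ky\Big)-\frac{y^2}2\Big\}d\pi\\
 &\le\frac{(n+k)^2}{2}\int\frac{y^2}{Y}\,d\pi-\frac12\int y^2\,d\pi .
\end{align*}
The second line uses $\log Y\le(Y-Y^{-1})/2=n^2y^2/2Y$ and $Y\le1+ny$. Now square (\ref{eq:line}) and use stationarity again:
\[
 \int y^2\,d\pi\ge\frac{(g\Lambda)^2}{\sqrt{1+2\sigma^2}}\int\frac{y^2}{Y^2}\,d\pi .
\]
By the Cauchy--Schwarz inequality,
$\int y^2Y^{-1}d\pi\le(g\Lambda)^{-1}(1+2\sigma^2)^{1/4}\int y^2d\pi$. Condition (\ref{eq:odd}) completes the proof.
\end{proof}

\subsubsection{Return to the memory states}

A network that leaves the mixture line might still never retrieve a pattern. To exclude this we construct input sequences that lead back to the memories. A set is \emph{reachable} from $m$ if some finite sequence of values of $\eta$ takes $m$ into it. In this part, $o(1)$ and $O(\cdot)$ refer to $\Delta\to0$ at fixed $n,\eps,r$, uniformly in the state.

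For $g\Lambda>1$, the increasing and strictly concave map $\phi_0$ has a unique positive fixed point $a^*$, which attracts $(0,1]$. We call $a^*\one$ the \emph{mixture state}. Put $\alpha=\langle|S_n|\rangle/2n$.

\begin{lemma}\label{lem:prep}
Let $n$ be even and $\Delta$ sufficiently small. From every nonconstant state in $\cP$, every neighborhood of $a^*\one$ is reachable, and so is the set $\{a\ge\alpha,\ D=\sqrt\Delta\}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rates} there are $\tau>0$ and $\gamma<1$ with the following property. While $a\le\tau$, input $0$ multiplies $|m^\perp|/a$ by at most $\gamma$, and multiplies $a$ by a factor in $[\gamma^{-1},C]$. Apply one large input, followed by zeros until $a>\tau$. The number of steps tends to infinity with the first input, and $|m^\perp|/a\le n$ on $\cP\setminus\{0\}$. So the closure of the set of reachable states contains a point $a\one$ with $a\ge\tau$. This closure is invariant, and hence contains $a^*\one$.

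Since $\phi_0(\alpha)=2\alpha+o(1)$, we have $a^*>\alpha$. We can thus reach a state with $a\ge\alpha$ and $0<D<\sqrt\Delta$. At any such state,
\[
 \xi\cdot Am=(1+\eps)aS_n+O(\sqrt\Delta),\qquad S_n\in2\mathbb Z .
\]
For all $\eta\in[0,\alpha]$ the next value of $a$ is therefore $2\alpha+o(1)$. For $\eta=\alpha$, $\psi_\eta(\xi\cdot Am)$ equals $\sgn S_n$ up to an error exponentially small in $\Delta^{-2}$, where $\sgn0=0$. So the next spread is less than $\sqrt\Delta$. For $\eta=0$ the spread is at least doubled, by (\ref{eq:pair}). Use input $0$ as long as the resulting spread is less than $\sqrt\Delta$. At the following step, by continuity, some $\eta\in[0,\alpha]$ gives $D=\sqrt\Delta$.
\end{proof}

\begin{lemma}\label{lem:returnI}
In model I, let $n$ be even, $\eps<1/3$, and $\Delta$ sufficiently small. From every nonconstant state in $\cP\cap\cU$, each set $\{\|m-b_\mu\|_\infty<\beta\}$ is reachable.
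\end{lemma}

\begin{proof}
For $h=Am$ and $E\subset\mathbb Z_n$ write $h(E)=\sum_{\mu\in E}h^\mu$. Choose a level $\vartheta$ and apply $\eta=h(\mathbb Z_n)-2\vartheta$. If $E=\{\mu:\xi^\mu=-1\}$, then $\xi\cdot h-\eta=2(\vartheta-h(E))$. Also $G_\eta(h)=\langle\xi f(\xi\cdot h-\eta)\rangle$, because $r=0$. Provided that $\min_E|h(E)-\vartheta|/\Delta\to\infty$, we obtain
\begin{equation}
 F_\eta(m)=2^{1-n}\sum_{E\in\cF}(\one-2\,\one_E)+o(1),\qquad
 \cF=\{E:h(E)<\vartheta\},
 \label{eq:pulse}
\end{equation}
where $\one_E$ is the indicator vector of $E$. We use (\ref{eq:pulse}) a bounded number of times and describe the limiting states up to positive factors. After the first use, all margins are positive constants, so the errors remain $o(1)$.

\emph{Making a valley.} Start from the state with $D=\sqrt\Delta$ given by Lemma~\ref{lem:prep}. Put $\vartheta$ in the middle of the largest gap between the sorted coordinates of $h$. This gap is at least $(1-\eps)\sqrt\Delta/n$. Sets with two or more elements have $h(E)\ge\vartheta+\alpha-o(1)$. By unimodality, $\cF$ consists of $\emptyset$ and the singletons of a nonempty proper arc $B$. The new state is proportional to
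\[
 v_B=(|B|+1)\one-2\,\one_B .
\]

\emph{Narrowing the valley.} If $B=[i,j]$ and $|B|\ge2$, the minimum coordinate of $Av_B$ is positive and is attained exactly on $[i+1,j]$. A level just above this minimum gives $v_{[i+1,j]}$. Repeating, we reach $v_{\{j\}}$, which is proportional to the indicator of an arc of length $n-1$.

\emph{Shortening an arc.} Take the state $\one_B$, with $B=[i,j]$ and $1\le|B|\le n-1$. Its field is $1$ at $i$, $1+\eps$ on $B'=B\setminus\{i\}$, $\eps$ at $j+1$, and $0$ elsewhere. Choose $\vartheta=1+\eps/2$. Then $E\in\cF$ exactly when $E\cap(B\cup\{j+1\})$ is $\emptyset$, $\{i\}$ or $\{j+1\}$. The new state is proportional to
\begin{equation}
 u=3\,\one_{B'}+\one_{\{i,j+1\}} .
 \label{eq:u}
\end{equation}
Suppose that $B'\ne\emptyset$. Every coordinate of $Au$ on $B'$ is at least $3+\eps$, and the other coordinates sum to $2+4\eps<3+\eps$. For a level between these numbers, $\cF$ consists of all sets disjoint from $B'$. By (\ref{eq:pulse}) the new state is $2^{1-|B'|}\one_{B'}+o(1)$. Repeating, we arrive at some $b_j+o(1)$.

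\emph{Advancing.} For $B=\{j\}$, (\ref{eq:u}) is the indicator of the arc $\{j,j+1\}$. Shortening this arc gives $b_{j+1}+o(1)$. Thus every memory is reached.
\end{proof}

The first pulse of the advancing step has amplitude $1$, as does the first pulse of the input found empirically in ref.~\cite{KO}.

\subsection{Results}

\subsubsection{Three phases}

\begin{theorem}\label{thm:phases}
In models I and II, the recursion (\ref{eq:macro}) behaves as follows for all $\Delta,\delta>0$.
\begin{enumerate}
\item[(i)] If $\delta>\delta_c$, then $m_t\to0$ almost surely, from any state in $[-1,1]^n$.
\item[(ii)] If $\delta\le\delta_c$ and $\lambda_\perp<0$, then $D(m_t)\to0$ almost surely, from any nonzero state in $\cP$. The time-averaged law of $m_t$ converges weakly to the law $\pi$ on $\cL$.
\item[(iii)] If $\delta<\delta_c$ and $\lambda_\perp>0$, then from the cued state $\sup_t\E D(m_t)^{-\theta}<\infty$ for some $\theta>0$. For some $c>0$, the times with $D(m_t)\ge c$ almost surely have positive lower density.
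\end{enumerate}
Whenever $\delta_c>0$, case (ii) holds on an interval $\delta_1<\delta\le\delta_c$.
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{lem:lyap}(B) with $X=[-1,1]^n$, $X_0=\{0\}$ and $V=|m|$. For $e^H$ take the norm of the Jacobian of $F_\eta$ averaged over the segment from $0$ to $m$. As in Lemma~\ref{lem:rates}, $H$ is tame, and $\E H(0,\eta)=\lambda_0<0$. One large input takes every state into $\{V\le v\}$. The Lipschitz bound covers the times between multiples of $T$. Thus the probability that $m_t\to0$ has a positive lower bound, uniform in the initial state. By L\'evy's zero--one law it equals one.

(ii) Apply Lemma~\ref{lem:lyap}(B) with $X=\cP$, $X_0=\cL$, $H=H_\perp-H_a$, and $V=|m^\perp|/a$ on $\cP\setminus\{0\}$. The mean of $H$ is $\log(\rho/\Lambda)<0$ at the origin and $\lambda_\perp<0$ under $\pi$. Near the origin, $e^H\le\gamma<1$ for $|\eta|\le1$. Hence one sufficiently large input, followed by $j$ inputs in $[-1,1]$, gives $V\le n\gamma^j$ from every nonzero state. As in (i), $D(m_t)\to0$ almost surely. Every limit of time-averaged laws is therefore a stationary law on $\cL$. If $\delta<\delta_c$, it has no mass at $0$, by Lemma~\ref{lem:lyap}(A) with $X=\cP$, $X_0=\{0\}$ and $V=1/a$. Lemma~\ref{lem:line} identifies it as $\pi$.

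(iii) Apply Lemma~\ref{lem:lyap}(A) with $X=\cP\cap\cU$, $X_0=\cL$, $V=|z|^{-1}a^{-K}$ and $H=-H_z-KH_a$. The mean of $H$ under $\pi$ is $-\lambda_\perp$. At the origin it is $\log(\Lambda/\rho)-(K+1)\lambda_0$, which is negative for large $K$. Both claims follow, since $V\ge1/(nD)$.

Finally, let $\delta\uparrow\delta_c$. Every weak limit of $\pi$ is stationary at $\delta_c$, and so is the point mass at $0$ by Lemma~\ref{lem:line}. Hence $\lambda_\perp\to\log(\rho/\Lambda)<0$.
\end{proof}

The overlap distributions for the sequential model in ref.~\cite{KO} were computed at $\eps=0.1$, $\Delta=0.1$ and $\delta=0.37$. Equation (\ref{eq:dc}) gives $\delta_c\approx0.21$. The transitions seen there are therefore transient, and those distributions eventually concentrate at zero. Note also that $\delta_c\to0$ as $\Delta\to0$. At fixed $\delta$, some independent noise is needed to keep any overlap alive.

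\subsubsection{Even and odd cycles}

For even $n$ and small $\Delta$, define
\begin{equation}
 \delta_e=\Delta\sqrt{2\log(g\rho q_0)} .
 \label{eq:de}
\end{equation}
Then $\delta_e<\delta_c$, and $\delta_e/\delta_c\to1$ as $\Delta\to0$.

\begin{theorem}\label{thm:seq}
In model I there is $\Delta_0=\Delta_0(n,\eps,\beta)>0$ such that, for $\Delta<\Delta_0$, the cued recursion almost surely behaves as follows.
\begin{enumerate}
\item[(a)] If $n$ is odd, then for every $\delta>0$ we have $D(m_t)\to0$, and there are only finitely many retrieval times.
\item[(b)] If $n$ is even, $\eps<1/3$ and $0<\delta<\delta_e$, then every pattern is retrieved at a set of times of positive lower density.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $\delta>\delta_c$ use Theorem~\ref{thm:phases}(i). Otherwise $\sigma^2\le2\log(g\Lambda)$, so (\ref{eq:odd}) holds for all these $\delta$ once $g\Lambda$ is large. Apply Lemma~\ref{lem:sign} and Theorem~\ref{thm:phases}(ii).

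(b) By Lemma~\ref{lem:sign} and Theorem~\ref{thm:phases}(iii), the compact set $\mathcal K=\cP\cap\cU\cap\{D\ge c\}$ is visited with positive lower density. Fix $\mu$. The inputs of Lemma~\ref{lem:returnI} still work after small changes of the inputs and the starting state, and the noise has a positive density. By compactness, there are $t_1$ and $p_1>0$ such that, from any state in $\mathcal K$, pattern $\mu$ is retrieved within $t_1$ steps with probability at least $p_1$. Successive visits to $\mathcal K$, chosen more than $t_1$ steps apart, still have positive lower density. By the strong law for martingales, asymptotically at least a fraction $p_1$ of them are followed by such a retrieval.
\end{proof}

For $n=3$, (\ref{eq:odd}) shows that $\Delta\le0.01$ suffices in (a). In (b), Lemma~\ref{lem:order} adds that a pattern can take the largest overlap only from its predecessor. The lead therefore goes round the cycle forever, without reversing or skipping. By Theorem~\ref{thm:phases}(i), the bound $\delta_e$ is asymptotically the best possible.

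\subsubsection{Finite networks}

For finite $N$ the mixture line is not invariant, so one may suspect that the effect comes from taking $N\to\infty$ first. We now take the limits in the other order. For each $N$, fix patterns such that each $\xi\in\{\pm1\}^n$ occurs at a fraction of the sites within $C_0/\sqrt N$ of $2^{-n}$. Random patterns have this property with probability arbitrarily close to one if $C_0$ is large. All transition probabilities of (\ref{eq:micro}) are positive, so the network has a unique stationary law. Let $\nu_N$ be the resulting law of the overlaps.

\begin{theorem}\label{thm:finite}
Consider model I with such patterns.
\begin{enumerate}
\item[(a)] If $n$ is odd and $\Delta<\Delta_0$, then $\nu_N(D\ge x)\to0$ for every $\delta>0$ and $x>0$.
\item[(b)] If $n$ is even and $0<\delta^2<2\Delta^2\log\{2^{1-n}(1-\eps)g\}$, there are $C,\theta>0$ such that $\limsup_N\nu_N(D<x)\le Cx^\theta$ for all $x>0$.
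\end{enumerate}
\end{theorem}

The bound on $\delta$ in (b) is again asymptotic to $\delta_c$ as $\Delta\to0$.

\begin{proof}
Given $x^t$ and $\eta^t$, the new spins are independent, with means $f(\xi_i\cdot Am_t+\eta^t)+O(1/N)$. Hence
\begin{equation}
 \E\big[\,|m_{t+1}-F_{\eta^t}(m_t)|\ \big|\ x^t,\eta^t\big]\le C/\sqrt N .
 \label{eq:step}
\end{equation}

(a) By (\ref{eq:step}), any weak limit $\nu$ of $\nu_N$ is stationary for (\ref{eq:macro}) on $[-1,1]^n$. We show that, under (\ref{eq:macro}), $D(m_t)\to0$ with positive probability from every state. Poincar\'e recurrence then gives $\nu(D>0)=0$, as required. We are in case (i) or (ii) of Theorem~\ref{thm:phases}, and $F_\eta$ is odd. It is thus enough to steer any $m\ne0$ into the open set where all coordinates have the same strict sign.

Let $h=Am\ne0$ and $s^\mu=\sgn h^\mu\in\{0,\pm1\}$. Write $G_\eta(h)=\langle\xi\{1+f(\xi\cdot h-\eta)\}\rangle$. As $\eta\to\infty$, the Gaussian tail makes the maximizers of $\xi\cdot h$ dominate this average. Their mean is $s$, so $F_\eta(m)=\tau_\eta(s+o(1))$ with $0<\tau_\eta\to0$. Now $(As)^\mu\ne0$ whenever $s^\mu\ne0$ or $s^{\mu-1}\ne0$. After at most $n-1$ large inputs, the field therefore has no zero coordinate. Its sign vector $s$ then has $a(s)\ne0$, because $n$ is odd. Since $\Lambda^{-j}A^js\to a(s)\one$, some $A^js$ has coordinates of one strict sign. By (\ref{eq:lin}), one more large input followed by $j$ zeros gives the state $\tau_\eta g^j(A^js+o(1))$.

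(b) Put $k_\eta=2^{1-n}(1-\eps)f'(\eta)$. By (\ref{eq:psi}) and (\ref{eq:pair}),
\[
 \frac1{D(F_\eta(m))}\le\frac1{k_\eta}\Big(\frac1{D(m)}+\frac1\Delta\Big).
\]
The hypothesis says that $\E\log k_\eta>0$. Choose $\theta\in(0,1)$ with $\gamma=\E k_\eta^{-\theta}<1$. Let $w=K/\sqrt N$ and $W=\max(D,w)^{-\theta}$. If $e_t=|D(m_{t+1})-D(F_{\eta^t}(m_t))|$, then
\[
 W(m_{t+1})\le(1+e_t/w)\,D(F_{\eta^t}(m_t))^{-\theta}.
\]
When $D(m_t)\ge w$, (\ref{eq:step}) therefore gives
\[
 \E[W(m_{t+1})\mid x^t]\le(1+C/K)\,\gamma\,\{W(m_t)+\Delta^{-\theta}\}.
\]
Fix $K$ so that $(1+C/K)\gamma<1$.

When $D(m_t)<w$, $W$ has its largest possible value. Given $x^t$ and an input $\eta^t\in[-1,1]$, the variable $\sqrt N(m_{t+1}^1-m_{t+1}^2)$ is a sum of independent terms bounded by $2/\sqrt N$. Its variance lies between two positive constants. By the Berry--Esseen theorem, for large $N$ its modulus exceeds $2K$ with probability bounded below, whatever its mean. Hence $\E[W(m_{t+1})\mid x^t]\le(1-c)W(m_t)$ in this case.

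The two estimates and stationarity give $\int W\,d\nu_N\le C$ for all large $N$. Markov's inequality completes the proof.
\end{proof}

\section{Model with hierarchically correlated patterns}
\label{sec:hier}

\subsection{Model}

The second model of ref.~\cite{KO} has one random parent pattern and $n$ children. Each bit of each child agrees with the parent independently with probability $(1+r)/2$. The children are stored by (\ref{eq:micro}) with $\eps=0$. Averaging over the parent bit turns $f(\,\cdot+\eta)$ into $\psi_\eta$ and leaves independent signs of mean $r$. The overlaps with the children thus obey (\ref{eq:macro}) as model II, and Theorem~\ref{thm:phases} applies.

\subsection{Theory}

By (\ref{eq:diff}) and Lemma~\ref{lem:order}, the cued network stays in the invariant set
\[
 \cY=\{(x,y,\dots,y):1\ge x\ge y\ge0\}\subset\cP\cap\cU .
\]
In particular, only the cued child can be retrieved. It remains to find a way back to it.

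\begin{lemma}\label{lem:returnII}
For even $n$ there is $r_0(n)>0$ with the following property. If $0<r<r_0(n)$ and $\Delta$ is sufficiently small, then $\{\|m-b_1\|_\infty<\beta\}$ is reachable from every nonconstant state in $\cY$. One can take $r_0(2)=1$ and $r_0(4)=0.36$.
\end{lemma}

\begin{proof}
Put $S=\xi^2+\dots+\xi^n$. For $2\le j\le n$, let $s=s_j\in\{0,1\}$ have the parity of $j$, and set
\[
 \Theta_j(\xi)=\sgn(j\xi^1+S-s),\qquad
 (x_j,y_j,\dots,y_j)=\tfrac12\big\langle\xi\{\Theta_j(\xi)-\Theta_j(-\xi)\}\big\rangle .
\]
The argument of the sign is an odd integer. If $|x-jy|<y$, then $x\xi^1+y(S-s)$ has the same sign, and its modulus is at least $y-|x-jy|$. When this margin is much larger than $\Delta$, the input $\eta=sy$ takes $(x,y)$ to $(x_j,y_j)+o(1)$. For $j=n$ this is $b_1+o(1)$.

We claim that, for small $r$,
\begin{equation}
 x_j>jy_j\qquad(2\le j\le n-1).
 \label{eq:ladder}
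\end{equation}
Both sides are polynomials in $r$, so it suffices to treat $r=0$. Then $x_j$ and $y_j$ are the probabilities that flipping $\xi^1$ and $\xi^2$, respectively, changes $\Theta_j$. Therefore
\[
 y_j=\tfrac12(q_{s-j}+q_{s+j}),\qquad
 x_j=\Prob[\,|S-s|<j\,]=y_j+\sum_{i\text{ even},\ |i-s|<j}q_i .
\]
The sum has $j-1$ terms. Each has $|i|\le j-s$, so $q_i\ge q_{s-j}\ge y_j$. The term $i=0$ is present and is strictly larger, because $j-s\ge2$. This proves (\ref{eq:ladder}).

Start from the state given by Lemma~\ref{lem:prep}, for which $x-y=\sqrt\Delta$. The step with $j=2$ applies, with margin $\sqrt\Delta$. Suppose that we have reached $(x_j,y_j)+o(1)$ with $j<n$. If $x_j>(n-1)y_j$, input $0$ gives $b_1+o(1)$. Otherwise $j'=\lceil x_j/y_j\rceil$ satisfies $j<j'\le n-1$, and the step with $j'$ applies with a fixed positive margin. The procedure ends within $n$ steps.

For $n=2$, condition (\ref{eq:ladder}) is empty. For $n=4$, put $P=(1-r^4)/16$. Then $(x_2,y_2)=(1-4P,r^2+4P)$ and $(x_3,y_3)=(1-2P,r^2+2P)$. So (\ref{eq:ladder}) reads $1-8r^2+3r^4>0$ and $1-6r^2+r^4>0$, both of which hold for $r\le0.36$.
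\end{proof}

\subsection{Results}

\begin{theorem}\label{thm:hier}
In model II there is $\Delta_0=\Delta_0(n,r,\beta)>0$ such that, for $\Delta<\Delta_0$, the cued recursion almost surely behaves as follows.
\begin{enumerate}
\item[(a)] If $n$ is odd, then for every $\delta>0$ we have $D(m_t)\to0$, and there are only finitely many retrieval times.
\item[(b)] If $n$ is even, $r<r_0(n)$ and $0<\delta<\delta_e$, then the cued child is retrieved at a set of times of positive lower density. Every neighborhood of the mixture state $a^*\one$ is also visited with positive lower density.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:seq}(a) applies unchanged. For (b), repeat the proof of Theorem~\ref{thm:seq}(b) with $\mathcal K=\cY\cap\{D\ge c\}$. Lemma~\ref{lem:returnII} supplies the inputs leading to the memory, and Lemma~\ref{lem:prep} those leading to the mixture.
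\end{proof}

For two children, $\chi_\eta(a)=f'(\eta)$ and $\lambda_\perp=\log\{g(1-r^2)\}-\delta^2/2\Delta^2$. Both phase boundaries are then explicit. Whenever $g(1-r^2)>1$, they are $\delta^2=2\Delta^2\log\{g(1\mp r^2)\}$.

The simulations with correlated noise in ref.~\cite{KO} used three children, $r=\Delta=0.2$, and $\delta=0.4$ or $0.5$. Here $\delta_c\approx0.34$. If the noise is left on, the infinite network therefore loses the mixture as well as the memory.

\section{Conclusion}
\label{sec:concl}

We have studied the long-time behavior of two associative memories under correlated noise. Above $\delta_c$ all overlaps vanish. Below it, the sign of $\lambda_\perp$ decides whether the network is absorbed by the mixture line. At weak independent noise this sign is tied to parity. With an even number of patterns, some neurons receive no recurrent field in the mixture state, and they amplify small differences between the overlaps. With an odd number there are no such neurons, and Lemma~\ref{lem:sign} shows that no strength of the correlated noise makes up for their absence. Under the conditions of Theorem~\ref{thm:seq}, a cycle of four patterns is replayed forever and a cycle of three is not.

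We have not treated the boundary $\lambda_\perp=0$ or estimated the time scales, which can be very long for small $\delta$. For finite networks with an even number of patterns, we have proved that the spread of the overlaps persists, but not that the stationary probability of retrieval stays bounded away from zero.

\end{document}
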